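# Limits of Branch and Cut for an Assignment Problem with a 0–1 Side Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alfakih, Yi and Murty found two classes of facets of the convex hull $Q$ of the assignments with a prescribed number of allocations in one block of the array, and proposed to use them in a branch and cut scheme. We show that both classes can be separated in polynomial time. We then show that no classes of inequalities with moderate coefficients, known or yet to be found, make such a scheme polynomial for the minimum cost problem.

For every large $n$ there is an instance of order $n$, with integer costs of polynomial bit length, that requires $n^{\Omega(\log n)}$ leaves if the branching inequalities and valid cuts have integer coefficients of absolute value at most $2^{n^{1/15}}$. The disjunctions and cuts are otherwise arbitrary. In particular, $Q$ is not in general the convex hull of polynomially many polyhedra with such coefficients. With branching on variables, other such instances require $2^{\kappa}$ leaves, where $\kappa=\lfloor n^{1/5}\rfloor$. This holds even if every node receives all valid inequalities with coefficients up to $2^\kappa$, followed by $\kappa$ rounds of all split cuts.

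**Key Words:** Constrained assignment problem, exact matching, separation, branch and cut, split cuts, lower bounds.

# 1 Introduction

An assignment of order $n$ is a permutation matrix $x=(x_{ij})$ with rows $I$ and columns $J$, where $|I|=|J|=n$. Partitions $I=I_1\cup I_2$ and $J=J_1\cup J_2$ divide the array into blocks $B_1=I_1\times J_1$, $B_2=I_1\times J_2$, $B_3=I_2\times J_2$ and $B_4=I_2\times J_1$. Write $x(S,T)$ for the sum of the entries in $S\times T$. A *solution matching* is a solution of

$$x(i,J)=1,\quad x(I,j)=1\qquad\text{for all } i\in I,\ j\in J, \tag{1}$$

$$x\ge 0, \tag{2}$$

$$x(I_1,J_1)=r_1, \tag{3}$$

$$x\ \text{integer}. \tag{4}$$

Equations (1) and (3) determine the sum $r_t$ over each block $B_t$. Let $P$ be the polytope defined by (1)–(3), and $Q$ its integer hull. For an integer cost matrix $w$ we consider the problem

$$\min\ wx\quad\text{subject to (1)–(4)}. \tag{5}$$

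Alfakih, Yi and Murty [1] reduced the bipartite exact matching problem to (5) with 0–1 costs. They derived two exponentially large classes of facets of $Q$. They closed with a program: separate these classes, find further ones, perhaps all with coefficients $0,\pm1$, and use them in branch and cut.

Such a program has some grounds for success. Problem (5) has a randomized polynomial algorithm when the costs are written in unary [10], and a recent preprint [6] announces a deterministic one for bipartite exact matching.

Two polyhedral obstacles are known. The exact matching polytope has exponential extension complexity [9]. The related polytope of perfect matchings with an odd number of red edges has facets that need coefficients of order $n$ [11]. Neither result rules out the program, which may use exponentially many inequalities and may branch where its inequalities fail.

Lower bounds on tree size go back to Jeroslow [8]. For other formulations, they are known for branch and cut with prescribed rules for deriving cuts [4], and for branch and bound with general disjunctions [5, 7].

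In this paper we first solve the separation problems of [1] (Theorem 1). Our main results, Theorems 2 and 3, then bound the size of the tree when *every* valid inequality with coefficients below an exponential threshold is available at every node. Theorem 2 allows arbitrary branching with such inequalities and gives a superpolynomial bound. Theorem 3 restricts branching to two-valued expressions, also allows split cuts of rank up to $n^{1/5}$, and gives an exponential bound.

Both theorems use large costs, of polynomial bit length. Costs above the threshold are unavoidable in such statements, since otherwise the optimal bound on $wx$ is itself an admissible cut.

It is convenient to describe instances by digraphs. Take a digraph without loops or parallel arcs, with vertex set $V$, a set $U\subseteq V$ of *marked* vertices, and an integer $r$. A *packing* is a set of vertex-disjoint directed cycles covering exactly $r$ marked vertices. We identify sets of arcs with their incidence vectors. The following encoding uses the edge subdivision of [1].

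**Lemma 1** *Suppose that a packing exists, and let $n\ge |V|+|U|$. There is a system (1)–(4) of order $n$ and an affine map $\phi$, with integer coefficients, that takes packings to solution matchings and has these properties.*

*(i) If the entries of $\pi$ have absolute value at most $K$, the coefficients of $y\mapsto\pi\phi(y)$ have absolute value at most $4K$.*

*(ii) Any integer arc costs extend to cell costs such that $\phi$ preserves cost and the optimum of (5) is the minimum cost of a packing.*

**Proof.** Add isolated unmarked vertices until $n=|V|+|U|$. Let $I_2=J_2=V$, $I_1=J_1=\{v':v\in U\}$ and $r_1=r$. For an arc vector $y$, let $y_v$ be its sum over the arcs leaving $v$. Define $x=\phi(y)$ by

- $x_{uv}=y_{uv}$ for every arc $(u,v)$;
- $x_{vv}=1-y_v$ for $v\notin U$;
- $x_{vv'}=x_{v'v}=1-y_v$ and $x_{v'v'}=y_v$ for $v\in U$.

All other entries are zero. The solution matchings supported on the listed cells are exactly the images of the packings. Each arc affects at most four cells, which gives (i). For (ii), give cost zero to the listed cells that are not arcs. Give each unlisted cell a cost exceeding twice the sum of the absolute arc costs. ∎

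# 2 The Results

In a branch and cut tree, each node $v$ has a set $X_v$ of solution matchings, namely those satisfying the branching decisions on the path to $v$. The sets at the leaves cover all solution matchings. The linear program at $v$ consists of (1)–(3), the branching inequalities, and cuts valid for $X_v$.

Let $z^*$ be the optimum of (5). The tree *solves* the instance if the linear program at every leaf is infeasible or has value greater than $z^*-1$. Thus the optimum is known in advance, and bounds may be rounded up.

## 2.1 The Two Known Classes of Facets

Up to renaming the blocks and transposing the array, the inequalities of [1] are as follows. Choose $(p,q)\in B_1$ and nonempty proper subsets $S\subset I_2$, $T\subset J_2$ with $|S|+|T|=r_3+1$. Put $\bar S=I_2\setminus S$ and $\bar T=J_2\setminus T$. The first class is

$$x_{pq}+x(p,T)+x(S,q)-x(\bar S,\bar T)\le1. \tag{6}$$

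For the second class, also choose $p'\in\bar S$, $q'\in J_1-q$, and nonempty sets $S'\subseteq I_1-p$, $T'\subseteq\bar T$ with $|S'|+|T'|=r_2$. Put $\bar S'=I_1\setminus S'$ and $T_0=\bar T\setminus T'$. The inequality is

$$\begin{aligned}x_{pq}+x(p,T)+x(S,q)&-x(\bar S-p',\bar T)-x(p',T_0)-x(\bar S'-p,T_0)\\&-x\big((\bar S-p')\cup(\bar S'-p),\,q'\big)\le1.\end{aligned} \tag{7}$$

For $x\in P$ and arbitrary $S\subseteq I_2$, $T\subseteq J_2$, adding the equations of the rows in $S$ and the columns in $T$ gives

$$x(S,J_1)+x(I_1,T)+x(S,T)=x(\bar S,\bar T)+|S|+|T|-r_3. \tag{8}$$

**Theorem 1** *Given a rational $x\in P$, one can find a violated inequality of either class, or determine that there is none, in polynomial time.*

**Proof.** We use the following theorem of Nägele, Sudakov and Zenklusen [12]. Fix a prime modulus and a number of constraints. Then an integer-valued submodular function on a lattice of sets $Z$, described by implications between elements, can be minimized in polynomial time subject to that many congruences on cardinalities $|Z\cap Z_i|$, where the $Z_i$ are given sets.

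Consider (7). Enumerate $p,q,p',q'$ and constantly many elements witnessing that the sets are nonempty and proper. Drop the two cardinality conditions, and put

$$\delta_1=|S|+|T|-r_3,\qquad \delta_2=|S'|+|T'|-r_2 .$$

Encode a choice of sets by the disjoint union $Z=S\sqcup S'\sqcup\bar T\sqcup T_0$. The condition $T_0\subseteq\bar T$ defines a lattice.

Let $s$ be the right side of (7) minus its left side. Every term of $s$ is either modular in $Z$ or of the form $x_{ij}[j\in Z][i\notin Z]$. Hence

$$f=3s+2(\delta_1-1)+\delta_2$$

is submodular.

Put $A=x(\bar S,\bar T)$ and $B=x(\bar S',T_0)$. Then $s\ge A+B-3$, so

$$f\ge A+(A+\delta_1)+(A+B+\delta_1+\delta_2)+2B-11. \tag{9}$$

By (8), $A+\delta_1\ge x(I_1,T)\ge0$. Also $r_2\le B+|S'|+|T'|+x(I_1,T)$, so $A+B+\delta_1+\delta_2\ge0$. Thus the first four terms on the right of (9) are nonnegative, and $f<0$ implies $|\delta_1|,|\delta_2|<11$.

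It follows that the violated inequalities are exactly the choices with $f<0$, $\delta_1\equiv1$ and $\delta_2\equiv0\pmod{13}$. Clear denominators, enumerate the residues of the sizes of the four parts of $Z$, and apply [12]. For (6), omit $S'$ and $T_0$ and put $B=\delta_2=0$. ∎

These two classes do not lead to small trees, even for 0–1 costs. Jeroslow's parity example [8] survives them.

**Proposition 1** *For odd $m\ge7$ there is an instance of order $4m$, with 0–1 costs, such that every tree solving it by branching on variables, with cuts from the two classes, has at least $2^{(m-5)/2}$ leaves.*

**Proof.** We first show that (6) and (7) hold at every $x\in P$ whose rows $p,p'$ and column $q$ are integral. We may assume $x(p,T)=x(S,q)=1$, since otherwise the positive terms total at most 1. Then (8) gives $x(\bar S,\bar T)\ge1$. This proves (6), and also (7) if $x(p',T')=0$.

If $x(p',T')=1$, equation (8) and a count in $B_2$ give

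$$x(\bar S-p',\bar T)\ge x(S,q')+x(I_1-p,T),$$

$$r_2\le1+x(I_1-p,T)+\big(|S'|-x(S',q')\big)+\big(|T'|-1\big)+x(\bar S'-p,T_0).$$

Since $x_{pq'}=x_{p'q'}=0$, the terms subtracted in (7) therefore total at least $x(I,q')=1$.

Now apply the encoding of Lemma 1 to $m$ disjoint 2-cycles, with all vertices marked and $r=m$. Give the listed cells cost 0 and the others cost 1. There is no packing, so $z^*\ge1$. The points of $P$ of cost 0 correspond to the vectors $y\in[0,1]^m$ with sum $m/2$.

Suppose that at most $(m-7)/2$ coordinates are fixed to 0 or 1, and make the others equal. Any three further coordinates can be made integral, one after another, by writing the point as a convex combination of points of the same kind. So this point satisfies both classes, and its node cannot be a leaf. Each branching either fixes a new coordinate, with both values possible, or has a child that imposes nothing new on $y$. The bound follows. ∎

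## 2.2 Lower Bounds for Arbitrary Classes of Inequalities

The example above is disposed of by one further 0–1 inequality. We now show that for general costs, adding further classes with moderate coefficients cannot repair the scheme.

A vector $\pi$, or an inequality $\pi x\ge\beta$, is *$K$-bounded* if $\pi$ is integral with entries of absolute value at most $K$. For a set $X$ of 0–1 vectors, define

$$R_K(X)=\{x:\ x\text{ satisfies every }K\text{-bounded inequality valid for }X\}.$$

If all branching inequalities and cuts are $K$-bounded, with $K\ge1$, the feasible region at a node $v$ contains $R_K(X_v)$.

**Theorem 2** *For all sufficiently large $n$ there is an instance of (5) of order $n$, with costs of polynomial bit length and optimum 0, that has the following property for $K=2^{n^{1/15}}$. If the solution matchings are covered by fewer than $n^{(\log_2n)/200}$ sets, then for one of these sets $X$, the polytope $R_K(X)$ contains a point of cost at most $-1$.*

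*Consequently, every tree that solves the instance with $K$-bounded branching inequalities and cuts has at least $n^{(\log_2n)/200}$ leaves.*

The proof is given in Section 2.3.

Choosing the rows of $I_1$ to be matched into $J_1$ expresses $Q$ as the convex hull of $\binom{|I_1|}{r_1}$ faces of the assignment polytope. Theorem 2 excludes every polynomial description of this kind, even if the pieces have exponentially many facets.

**Corollary 1** *For the instances of Theorem 2, suppose that $Q$ is the convex hull of a family of polyhedra, each defined by $2^{n^{1/15}}$-bounded inequalities. Then the family has at least $n^{(\log_2n)/200}$ members.*

**Proof.** Every vertex of $Q$ lies in some member. A member containing a set $X$ of vertices contains $R_K(X)$, and it has no point of negative cost. ∎

Cuts with large coefficients can arise from general purpose procedures. The *split closure* of a convex set $C$ is the intersection, over all integer vectors $\pi$ and integers $\beta$, of

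$$\operatorname{conv}\big(C\setminus\{x:\beta<\pi x<\beta+1\}\big).$$

It satisfies all Chvátal–Gomory, Gomory mixed integer and lift-and-project cuts for $C$. Let $R_K^j(X)$ be the result of applying it $j$ times to $R_K(X)$. This set is monotone in $X$. No bound is imposed on the coefficients of the splits or of the resulting cuts.

A branching at $v$ is *two-valued* if it divides $X_v$ according to the value of $\pi x$, where $\pi$ is integral and $\pi x$ takes only two consecutive values on $X_v$. Examples are branching on a variable and branching on a partial sum of a row.

**Theorem 3** *For all sufficiently large $n$ there is an instance of (5) of order $n$, with costs of polynomial bit length and optimum 0, that has the following property for $\kappa=\lfloor n^{1/5}\rfloor$ and $K=2^\kappa$. Every tree with two-valued branching and fewer than $2^\kappa$ leaves has a leaf $v$ for which $R_K^{\kappa}(X_v)$ contains a point of cost at most $-1$.*

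The proof is given in Section 2.4.

Both proofs take place in the space of arcs. This is legitimate because, for a set $Y$ of packings,

$$\phi\big(R^j_{4K}(Y)\big)\subseteq R^j_K\big(\phi(Y)\big).$$

For $j=0$ this follows from Lemma 1(i). The general case follows by induction, since the preimage of a split under $\phi$ is a split.

Let $\bar y$ be the center of gravity of $\operatorname{conv}Y$, whose dimension is less than $n^2$. We use the classical Minkowski–Radon inequality in this form:

$$\text{for each } y\in\operatorname{conv}Y \text{ there is } y'\in\operatorname{conv}Y \text{ with } \bar y-y=(n^2-1)(y'-\bar y). \tag{10}$$

**Lemma 2** *Suppose that $\pi d=0$ for every $K$-bounded $\pi$ that is constant on $Y$, and that $\|d\|_1\le1/(n^2K)$. Then $\bar y+d\in R_K(Y)$.*

**Proof.** Let $\pi y\ge\beta$ be $K$-bounded and valid for $Y$. If $\pi$ is constant on $Y$, adding $d$ has no effect on it. Otherwise some member of $Y$ has slack at least 1. By (10), $\bar y$ then has slack at least $1/n^2\ge|\pi d|$. ∎

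## 2.3 Arbitrary Branching

We build a gadget that can be traversed in three ways, and whose costs cannot be certified with small coefficients once all three occur. We then arrange many gadgets so that every large set of optimal packings traverses one of them in all three ways.

Put

$$k=\lfloor(\log_2n)/14\rfloor,\quad D=2^k,\quad L=D^2,\quad N=D^5,\quad H=ND,\quad K_0=2^D.$$

For large $n$ we have $K_0\ge4K$.

### 2.3.1 The Gadget

The gadget has entries $s_1,s_2,s_3$, exits $t_1,t_2,t_3$, and $3L+2$ inner vertices. The inner vertices are the following points of $\mathbb Z^3$:

$$0,\qquad(2^i,0,0)\ \ (0\le i\le L),\qquad(0,-2^i,0),\ (2^i,-2^i,0)\ \ (0\le i<L).$$

For distinct inner vertices $u,v$ and each *type* $\theta\in\{1,2,3\}$, there are

- an arc $(s_\theta,u)$ of cost $u_\theta$;
- an arc $(u,t_\theta)$ of cost $-u_\theta$;
- an arc $(u,v)$ of cost $\max_\eta(v_\eta-u_\eta)$, which is nonnegative.

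Every path from $s_\theta$ to $t_\theta$ has nonnegative cost, by telescoping. Call it a *tight path of type $\theta$* if it has cost 0 and at most two inner vertices. There are at most $g=(3L+2)^2$ tight paths of each type.

Let $u^*=(2^L,0,0)$. Let $d_0$ be the vector equal to $+1$ on the arcs $(s_1,u^*)$ and $(s_3,0)$, to $-1$ on $(s_3,u^*)$ and $(s_1,0)$, and to zero elsewhere. Its cost is $2^L$.

**Lemma 3** *If an integer vector $\pi$ is constant on the tight paths of each type, then $2^L$ divides $\pi d_0$.*

**Proof.** Put $\rho_\theta(u)=\pi(s_\theta,u)$. If $s_\theta uvt_\theta$ is tight, comparison with $s_\theta vt_\theta$ gives $\pi(u,v)=\rho_\theta(v)-\rho_\theta(u)$.

Suppose that $u_\theta-u_\eta=v_\theta-v_\eta$ with $\theta\ne\eta$. Then, for one of the arcs $(u,v)$ and $(v,u)$, both $\theta$ and $\eta$ attain the maximum defining its cost. So $\rho_\theta-\rho_\eta$ has the same value at $u$ and $v$.

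We can therefore write $(\rho_1-\rho_3)(u)=\alpha(u_1)$ and $(\rho_2-\rho_3)(u)=\beta(u_2)$, and $\alpha(u_1)-\beta(u_2)$ depends only on $u_1-u_2$. For $a=2^i$ with $i<L$, this gives

$$\alpha(a)-\beta(0)=\alpha(0)-\beta(-a),\qquad\alpha(2a)-\beta(0)=\alpha(a)-\beta(-a).$$

Subtracting, $\alpha(2a)-\alpha(0)=2(\alpha(a)-\alpha(0))$. Hence $\pi d_0=\alpha(2^L)-\alpha(0)=2^L(\alpha(1)-\alpha(0))$. ∎

### 2.3.2 The Instance

Consider the grid $\{1,\dots,N\}\times\{1,\dots,2H\}$. For $1\le a\le H$ and $1\le b\le D$, the *line* with intercept $a$ and slope $b$ consists of the $N$ points $(c,a+bc)$. There are $HD$ lines. We give each line a type at each of its points.

**Lemma 4** *For large $n$ the types can be chosen with the following property. Take any $40H$ lines, and on each of them cross out at most $N/10$ points. Then some point lies on three of these lines, with three different types, and is crossed out on none of the three.*

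**Proof.** Choose the types independently and uniformly. If the property fails for some $40H$ lines, we can name a type at each grid point so that at most a tenth of their $40HN$ incidences have the named type.

For fixed lines and names, Hoeffding's inequality bounds the probability of this by $\exp(-2(7/30)^2\cdot40HN)\le e^{-4HN}$. There are $3^{2HN}\le e^{2.2HN}$ choices of names, and $\binom{HD}{40H}\le D^{40H}\le e^{HN}$ choices of lines. The failure probability is less than 1. ∎

Fix such types, and place a gadget at every grid point. For each line, of slope $b$, add the following, always using the entry or exit given by the type of the line at that point.

1. Between consecutive points, add an arc from the exit of the first to the entry of the second. Its cost is $Mb^2$, where $M=N2^{L+1}$.
2. Add a *return path*, through new vertices, from the exit at the last point to the entry at the first. Its total cost is $-M(N-1)b^2$.

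This use of strict convexity to keep shortest paths straight is familiar from work on distance preservers [3].

The digraph consists of $k$ disjoint copies of this construction. In copy $j$, each return path has $D+2^{j-1}$ interior vertices. These are the marked vertices, and $r=kD+D-1$. We have $|V|+|U|=O(kD^{13})$, which is at most $n$ for large $n$.

A *tight packing* chooses one line in each copy, follows it through a tight path in each of its gadgets, and closes up along its return path. It has cost 0.

**Lemma 5** *Every packing has nonnegative cost.*

**Proof.** Suppose that a packing uses $m_j$ return paths in copy $j$. From $\sum m_j(D+2^{j-1})=r$ we get $\sum m_j\le k$ and $\sum m_j2^{j-1}\equiv-1\pmod{2^k}$. A sum of at most $k$ powers of two has $k$ binary ones only if it has $k$ distinct terms. So every $m_j$ is 1.

A cycle without a return path stays among the inner vertices of one gadget, so its cost is nonnegative.

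Consider a cycle with one return path, belonging to a line of slope $b$. It uses $N-1$ arcs between gadgets, whose slopes $b_c$ have average $b$. These arcs and the return path together cost $M\sum_c(b_c-b)^2$. Each of the $N$ gadget traversals costs at least $-2^{L+1}$. So the total is nonnegative if some $b_c\ne b$. Otherwise the cycle follows the line, and it enters and leaves each gadget with the same type. Again its cost is nonnegative. ∎

### 2.3.3 Large Sets of Tight Packings

A large set of packings can satisfy many equations. The next lemma shows that these equations have small rank on most gadgets. Its last step is Odlyzko's bound [13] on the number of vertices of a cube in a subspace.

**Lemma 6** *Let $\Omega_1,\Omega_2,\dots$ be finitely many sets of vectors, each of size at most $g$, and let $\Pi$ be a finite set of linear functions. Choose $a_c\in\Omega_c$ independently and uniformly. Suppose that, with probability at least $2^{2-\nu}$, every $\pi\in\Pi$ takes a prescribed value at $\sum_ca_c$.*

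*Call $c$ bad if the matrix of the numbers $\pi(a-a')$, with rows $\pi\in\Pi$ and columns $(a,a')\in\Omega_c^2$, has rank at least $\nu$. Then fewer than $2g\nu^2$ indices are bad.*

**Proof.** Suppose not. Generate each $a_c$ by drawing two independent uniform elements $a'_c,a''_c$ and tossing a coin between them. Put $v_c=(\pi(a'_c-a''_c))_{\pi\in\Pi}$.

Take $\nu$ disjoint groups of $2g\nu$ bad indices, and reveal their vectors $v_c$ in turn. While the revealed vectors span fewer than $\nu$ dimensions, the next one enlarges the span with probability at least $1/g$. So the probability of not reaching dimension $\nu$ is at most $\nu(1-1/g)^{2g\nu}\le2^{-\nu}$.

If $\nu$ of the $v_c$ are independent, fix all the other coins. At most one of the $2^\nu$ remaining outcomes gives the prescribed values. The total probability is therefore at most $2^{1-\nu}$, a contradiction. ∎

**Proof of Theorem 2.** Put $\eta=(40/D)^k$. For large $n$ we have $1/(2\eta)\ge n^{(\log_2n)/200}$.

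Choose a tight packing at random, by choosing first its $k$ lines and then its tight paths, independently and uniformly. One of the covering sets contains its image with probability at least $2\eta$. Let $Y$ be the set of tight packings whose images lie in this set. Let $\Pi$ be the set of $K_0$-bounded vectors that are constant on $Y$.

*Step 1: choice of a gadget.* Call a $k$-tuple of lines *heavy* if, given these lines, the packing lies in $Y$ with probability at least $\eta$. At least a fraction $\eta$ of all tuples are heavy. Hence, in some copy, at least a fraction $40/D$ of the lines occur in heavy tuples. Select $40H$ such lines, and one heavy tuple for each.

For a fixed tuple, the packing is a constant vector plus a sum of $kN$ independent tight paths. Since $\eta\ge2^{-k^2}$, Lemma 6 applies to each selected tuple with $\nu=k^2+2$. On each selected line, cross out the gadgets that are bad for its tuple. There are fewer than $2g\nu^2\le N/10$ of them.

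Lemma 4 now supplies a gadget that is not bad for three lines of different types. Let $\mathcal Z$ be the set of differences of two tight paths of equal type in this gadget. The matrix $(\pi z)_{\pi\in\Pi,\,z\in\mathcal Z}$ has rank $h<3\nu$.

*Step 2: choice of a direction.* Choose $\pi_1,\dots,\pi_h\in\Pi$ and $z_1,\dots,z_h\in\mathcal Z$ giving a nonsingular submatrix, with determinant $\Delta$. (If $h=0$, put $\Delta=1$.) Let $d_0$ be the vector of Section 2.3.1 in this gadget.

The numbers $\pi z$ and $\pi d_0$ are integers of absolute value at most $6K_0$. So every $h\times h$ determinant formed from them has absolute value at most

$$\Lambda=h!\,(6K_0)^h=2^{O(k^2D)}.$$

By Cramer's rule there is a vector

$$d=d_0-\sum_i\lambda_iz_i,\qquad|\lambda_i|\le\Lambda,$$

with $\pi_id=0$ for all $i$. Its cost is $2^L$, and $\|d\|_1\le6(h+1)\Lambda$.

We claim that $\pi d=0$ for every $\pi\in\Pi$. By Cramer's rule again, there are integers $\mu_i$ with $|\mu_i|\le\Lambda$ such that $\pi'=\Delta\pi-\sum\mu_i\pi_i$ vanishes on $z_1,\dots,z_h$. Since the rank is $h$, the vector $\pi'$ vanishes on all of $\mathcal Z$. By Lemma 3, $2^L$ divides $\pi'd_0$. But $|\pi'd_0|\le4K_0(h+1)\Lambda<2^L$, because $L=D^2$. So $\pi'd_0=0$. Hence $\Delta\,\pi d=\pi'd=0$, as claimed.

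By Lemma 2, $R_{K_0}(Y)$ contains $\bar y-d/(n^2K_0\|d\|_1)$. This point has cost $-2^{L-O(k^2D)}\le-1$. Its image under $\phi$ is the required point. ∎

## 2.4 Two-Valued Branching with Split Cuts

Here we use a graph in which every short cycle has cost zero, while certain long cycles do not. Put $K_0=4K$ and

$$r=3(2\kappa+2),\quad h=3r+3,\quad a=\lceil\log_2(4n^2)\rceil,\quad L=a\kappa+\lceil\log_2(6hn^2K_0)\rceil .$$

### 2.4.1 The Instance

Triangulate an annulus using three concentric cycles of lengths 3, 6 and 6, and identify opposite points of the last cycle. The result is a triangulated Möbius band whose boundary and core are disjoint 3-cycles.

Glue $L$ such bands into a complex in which band $i$ has core $\gamma_{i-1}$ and boundary $\gamma_i$. The complex deformation retracts onto $\gamma_0$, and with suitable orientations $\gamma_L$ is homologous to $2^L\gamma_0$. Choose an integer cocycle $\xi$ with $\xi(\gamma_0)=-1$. Thus $\xi$ is antisymmetric on oriented edges and sums to zero around each triangular face. Extending it band by band, we may take its values to have $O(L)$ bits.

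Subdivide each triangular face into $h^2$ triangles in the standard way, and let $G_0$ be the resulting graph. Its vertices are the placements of $h$ identical tokens on vertices of the complex whose support is a simplex. An edge moves one token from a vertex $b$ to a vertex $c$, where the union of the old and new supports is a simplex. Give this move the cost $\xi(b,c)$.

Let $G$ consist of $12\kappa+15$ copies of $G_0$, called *layers*. Two distinct vertices of $G$, in any layers, are adjacent if their placements are equal or adjacent in $G_0$. Replace each edge by two opposite arcs, with the cost of the corresponding move, or cost zero for equal placements. Mark all vertices. Then $|V|+|U|=O(Lh^2\kappa)=O(\kappa^4\log n)$, which is at most $n$ for large $n$.

**Lemma 7** *Every packing has cost 0.*

**Proof.** A cycle of a packing has length at most $r$. At its start, some vertex $u$ of the complex holds at least $h/3>r$ tokens, so $u$ remains occupied throughout. For each move from $b$ to $c$ along the cycle, $\{u,b,c\}$ is therefore a simplex. Hence $\xi(b,c)=\xi(u,c)-\xi(u,b)$, where $\xi(u,u)=0$. The costs telescope. ∎

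For a directed cycle $C$, let $\langle C\rangle$ be its incidence vector minus that of its reverse. Let $d_i=\langle C\rangle$ for the subdivided $\gamma_L$ in layer $i$, and let $e_i$ be the corresponding vector for $\gamma_0$. We have the following facts.

**(a)** $\|d_i\|_1=6h$, and $d_i$ has cost $-2h\,2^L$.

**(b)** $d_i-2^Le_i$ is an integer combination of vectors $\langle T\rangle$, for triangles $T$ in layer $i$.

**(c)** For $i\ne i'$, $d_i-d_{i'}$ is a sum of $6h$ vectors $\langle T\rangle$, for triangles $T$ in layers $i$ and $i'$.

Fact (b) is the homology above. For (c), triangulate the cylinder between the two cycles.

### 2.4.2 States

For $0\le j\le2\kappa$, a *state* $\sigma$ of *level* $j$ consists of $2\kappa-j$ disjoint *pinned* directed triangles and $6j+15$ *free* layers that avoid them. A *free triangle* is a directed triangle whose vertices lie in free layers. Let $Y_\sigma$ be the set of packings made of the pinned triangles and $j+2$ disjoint free triangles. Let $\bar y_\sigma$ be the center of gravity of $\operatorname{conv}Y_\sigma$.

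Any four free triangles miss three free layers. These three layers contain at least $2\kappa+2$ disjoint triangles, one for each placement, which can be used to complete packings.

In particular, the difference of any two free triangles is a difference of two members of $Y_\sigma$. With (b), this shows that

$$\pi d_i\equiv0\pmod{2^L}\quad\text{if layer } i \text{ is free and the integer vector }\pi\text{ is constant on }Y_\sigma. \tag{11}$$

**Lemma 8** *Let $\sigma$ have level $j\ge1$, and let an integer vector $\pi$ take exactly the values $\beta$ and $\beta+1$ on $Y_\sigma$. For each of these values there is a state $\sigma'$ of level $j-1$ such that $Y_{\sigma'}\subseteq Y_\sigma$ and $\pi$ has this value on all of $Y_{\sigma'}$. The free layers of $\sigma'$ are free in $\sigma$.*

**Proof.** There are free triangles $T_0,T_1$ with $\pi T_0<\pi T_1$. Remove six free layers that contain them.

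Suppose that two triangles in the remaining free layers had different values. Combining them with $T_0$, $T_1$ and a common completion would give members of $Y_\sigma$ whose values differ by at least 2. So all remaining free triangles have the same value. Pinning $T_0$ or $T_1$ gives the two states. ∎

The next proof follows the argument of Cook, Kannan and Schrijver [2] that a point above a face survives each round of split cuts at a reduced height. Put

$$\varepsilon_j=2^{a(\kappa-j)-L}\qquad(0\le j\le\kappa).$$

Then $2^L\varepsilon_j$ is an integer, $\varepsilon_j\le\varepsilon_{j-1}/(4n^2)$, and $6h\varepsilon_0\le1/(n^2K_0)$.

**Lemma 9** *Let $0\le j\le\kappa$. If $\sigma$ has level at least $j$ and layer $i$ is free, then $\bar y_\sigma+\varepsilon_jd_i\in R^j_{K_0}(Y_\sigma)$.*

**Proof.** We use induction on $j$. If $\pi$ is $K_0$-bounded and constant on $Y_\sigma$, then $|\pi d_i|\le6hK_0<2^L$, so $\pi d_i=0$ by (11). Lemma 2 gives the case $j=0$.

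Let $j\ge1$. Put $\varepsilon=\varepsilon_{j-1}$, $F=\operatorname{conv}Y_\sigma$ and $C=R^{j-1}_{K_0}(Y_\sigma)$. Fix a split $(\pi,\beta)$, and let $C'$ be the convex hull of the part of $C$ outside the strip $\beta<\pi y<\beta+1$. Then $F\subseteq C'$. We first show that

$$y+\tfrac{\varepsilon}{2}d_{i'}\in C'\quad\text{for some }y\in F\text{ and some free layer }i'. \tag{12}$$

**Case 1:** Some $v\in Y_\sigma$ has $\pi v\notin\{\beta,\beta+1\}$. By induction, $z=\bar y_\sigma+\varepsilon d_i\in C$. If $z$ is outside the strip, then $z$ and $v$ both lie in $C'$. If $z$ is inside the strip, then $(z+v)/2$ is outside it. Either way $(z+v)/2\in C'$, which gives (12).

**Case 2:** All values of $\pi$ on $Y_\sigma$ lie in $\{\beta,\beta+1\}$. Then $\pi$ is constant on $Y_{\sigma'}$, where $\sigma'$ is either $\sigma$ or a state given by Lemma 8. Let $i'$ be free in $\sigma'$. By induction and monotonicity, $z=\bar y_{\sigma'}+\varepsilon d_{i'}\in C$. By (11), $\pi z$ is an integer, so $z\in C'$. Averaging $z$ with $\bar y_{\sigma'}$ gives (12).

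It remains to move the point in (12) above $\bar y_\sigma$. The set $F-F$ is convex and contains 0 and every $\langle T\rangle$ with $T$ free. By (c) and $3h\varepsilon\le1$, there are $y_1,y_2\in F$ with $\frac\varepsilon2(d_{i'}-d_i)=y_1-y_2$. Hence

$$z'=y+y_1-y_2+\tfrac\varepsilon2d_i\in C'.$$

Apply (10) to $y$ and to $y_1$. By convexity there is $y_3\in F$ with

$$(\bar y_\sigma-y)+(\bar y_\sigma-y_1)+(y_2-\bar y_\sigma)=(2n^2-1)(y_3-\bar y_\sigma).$$

Therefore

$$\frac1{2n^2}z'+\Big(1-\frac1{2n^2}\Big)y_3=\bar y_\sigma+\frac{\varepsilon}{4n^2}d_i\in C'.$$

Since $\bar y_\sigma\in C'$, we also have $\bar y_\sigma+\varepsilon_jd_i\in C'$. The split was arbitrary, so the lemma follows. ∎

**Proof of Theorem 3.** We descend the tree as in the game of Pudlák and Impagliazzo [14], keeping a state $\sigma$ with $\phi(Y_\sigma)\subseteq X_v$. Start at the root with the state of level $2\kappa$.

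If the branching expression is constant on $\phi(Y_\sigma)$, move to the child containing this set. Otherwise move to a child with at most half of the remaining leaves, and use Lemma 8 to pass to a suitable state one level lower.

The second alternative occurs fewer than $\kappa$ times. So we reach a leaf with a state of level greater than $\kappa$. By Lemma 9, $R^\kappa_{K_0}(Y_\sigma)$ contains $\bar y_\sigma+2^{-L}d_i$ for a free layer $i$. By Lemma 7 and (a), this point has cost $-2h\le-1$. Its image under $\phi$ is the required point. ∎

# 3 Summary and Concluding Remarks

Both classes of facets in [1] can be separated in polynomial time, but with branching on variables they leave trees of exponential size, already for 0–1 costs. For general costs, further classes do not remove the difficulty. No branching rule and no collection of valid inequalities gives polynomial trees while all coefficients stay below $2^{n^{1/15}}$. With branching on variables, trees of exponential size remain necessary after $\lfloor n^{1/5}\rfloor$ rounds of split cuts.

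These are lower bounds for a method, and they do not settle the computational complexity of (5). They also do not cover proofs that combine unrestricted coefficients with unrestricted branching or unrestricted rank. Two questions seem the most natural. Is the bound $n^{\Omega(\log n)}$ in Corollary 1 of the right order? Does every instance with 0–1 costs have a proof of polynomial size using general split disjunctions?
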